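# Maximal regularity and variation of residuals for inexact Mann iterations and the system of general equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saechou and Kangtunyakarn solve a system of general equilibrium problems by an iteration whose coefficients may sum to less than one, provided the defects are summable. We ask how much the residual of such an iteration can oscillate. Consider the inexact Mann iteration of a nonexpansive mapping on a Hilbert space that has a fixed point, with relaxation parameters bounded away from 0 and 1. We prove that the residual increments are controlled in $\ell^p$ by the errors and the initial distance for $1<p\le2$, and that this range is exact. At $p=1$ a weak type estimate holds. Consequently, under arbitrary summable errors the residuals have finite $p$-variation for every $p>1$. The result applies to the method of Saechou and Kangtunyakarn when its extragradient correction is omitted and its two coefficients have a fixed ratio. With the correction, and a step size below their upper limit, the worst-case variation exponent is exactly 2.

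**KEYWORDS:** Mann iteration, summable errors, maximal regularity, $p$-variation, equilibrium problem, subgradient extragradient algorithm

## 1 | INTRODUCTION

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. A mapping $A$ is *$a$-inverse strongly monotone* ($a$-ism) if $\langle Ax-Ay,x-y\rangle\ge a\|Ax-Ay\|^2$ on its domain. We write $\operatorname{Fix}T$ for the fixed point set of $T$, and
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$

Let $F,Q:C\times C\to\mathbb R$ be monotone bifunctions that vanish on the diagonal, are upper hemicontinuous in the first variable, and are convex and lower semicontinuous in the second. Their resolvents $T_r^F,T_r^Q$ are firmly nonexpansive [2]. Saechou and Kangtunyakarn [1] introduced the *system of general equilibrium problems* (SGEP) and showed that its solutions correspond to the fixed points of
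$$\varphi=T_r^F(I-\lambda_1A)\,T_r^Q(I-\lambda_2B).\tag{1}$$
Here $A,B$ are $\eta$-ism and $\lambda_1,\lambda_2\in(0,2\eta)$, so $\varphi$ is nonexpansive. We take all operators to be defined on $H$, since the iterates below may leave $C$.

Let $\overline A,\overline B$ be $\bar\eta$-ism, let $\bar a\in(0,1)$, and put
$$D=\bar a\overline A+(1-\bar a)\overline B,\qquad \xi=VI(C,\overline A)\cap VI(C,\overline B)\cap\operatorname{Fix}\varphi .$$
Building on Censor et al. [3] and Kanzow and Shehu [4], the authors of [1] approximate a point of $\xi$ by
$$\begin{cases}y_n=P_C(x_n-\gamma Dx_n),\\ Q_n=\{z\in H:\langle x_n-\gamma Dx_n-y_n,\,y_n-z\rangle\ge0\},\\ x_{n+1}=\alpha_nP_{Q_n}(x_n-\gamma Dy_n)+\beta_n\varphi(x_n),\end{cases}\tag{2}$$
where
$$\alpha_n\ge0,\qquad 0<c\le\beta_n\le d<1,\qquad \delta_n:=1-\alpha_n-\beta_n\ge0,\qquad\sum_n\delta_n<\infty.\tag{3}$$

A central step of their proof is that the residual $x_n-\varphi(x_n)$ tends to zero. Condition (3) gives no rate for this, because the defects $\delta_n$ may occur arbitrarily late. It does bound their total size, which suggests the following question.

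> *How much can the residual oscillate in total, whenever the defects occur?*

We measure oscillation by the $p$-variation
$$\operatorname{Var}_p(w)=\sup_{n_1<n_2<\cdots}\Big(\sum_i\|w_{n_{i+1}}-w_{n_i}\|^p\Big)^{1/p}.$$
Defects are a particular kind of error, so we begin with the inexact form of the iteration introduced by Mann [5] in 1953.

**Algorithm 1.1.** Let $T:H\to H$ be nonexpansive with $\operatorname{Fix}T\neq\emptyset$, and let $0<c\le\beta_n\le d<1$. Given $x_1\in H$ and errors $e_n\in H$, define
$$x_{n+1}=(1-\beta_n)x_n+\beta_nTx_n+e_n.$$
We write
$$v_n=x_n-Tx_n,\qquad\varepsilon_0=\operatorname{dist}(x_1,\operatorname{Fix}T),\qquad\varepsilon_n=\|e_n\|\ \ (n\ge1),\qquad R=\sum_{n\ge0}\varepsilon_n.$$

When $R<\infty$, the residuals are square summable; see Combettes [6]. Hence $\operatorname{Var}_2(v)<\infty$.

In 2016, Davis and Yin [7] and Liang et al. [8] obtained residual rates under weighted summability assumptions on the errors. In 2019, Bravo et al. [9] proved a bound for $\|v_N\|$ in Banach spaces in which $e_n$ enters with weight of order $(N-n)^{-1/2}$. More recent estimates are due to Firmino and Leuştean [10], for the iteration of [4], and to Combettes and Madariaga [11], for a stochastic iteration. These works estimate the size of the residual. For its increments, the energy argument of [7] gives an $\ell^2$ bound, which improves if also $\sum n\varepsilon_n^2<\infty$. Summability does not imply this extra condition.

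Estimates of increments by errors in $\ell^p$ are known as *maximal regularity* estimates. In 2001, Blunck [12] developed this theory for first differences of the iterates of linear operators. Kalton and Portal [13] studied its endpoints. That theory requires the Ritt condition, which averaged mappings need not satisfy. Moreover, for nonlinear $T$ the effects of different errors cannot be superposed.

We prove the following for Algorithm 1.1, with a constant $K$ that depends only on $c$ and $d$:
$$\#\{n:\|v_{n+1}-v_n\|\ge\tau\}\le\frac{KR}{\tau}\quad(\tau>0),\qquad \sum_{n\ge1}\|v_{n+1}-v_n\|^p\le\frac K{p-1}\sum_{n\ge0}\varepsilon_n^p\quad(1<p\le2).$$
We deduce that $R<\infty$ implies $\operatorname{Var}_p(v)<\infty$ for every $p>1$. No uniform $\ell^p$ estimate holds for $p=1$ or for $p>2$.

The main new ingredient is Lemma 5: a perturbation of size $\varepsilon$ raises the squared residual $\ell$ steps later by only $O(\varepsilon^2/\ell)$. We combine it with a stopping time argument in the spirit of Calderón and Zygmund [14] and the integration used in Marcinkiewicz interpolation.

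Section 2 contains the lemmas, and Section 3 proves the estimates above. Section 4 treats the SGEP and algorithm (2), and determines the worst-case last residual of Algorithm 1.1 up to constants. Section 5 gives the examples showing sharpness.

## 2 | PRELIMINARIES

Put $V=I-T$ and $\mu=c(1-d)$. For $b\in[c,d]$ we have $\mu\le b(1-b)\le\frac14$. In particular, $b\ge\mu$ and $(1-b)/b\ge\mu$. An *exact step* is a mapping $I-bV$ with $b\in[c,d]$.

Nonexpansiveness of $T$ means that
$$\|Vx-Vy\|\le\varrho(x,y):=\big(2\langle Vx-Vy,x-y\rangle\big)^{1/2}.$$
We call $W:H\to H$ a *residual map* of $T$ if $\|Wx-Wy\|\le\varrho(x,y)$ for all $x,y$, and $W$ vanishes at one, hence every, fixed point of $T$. The main example is $W=V$.

**Lemma 1.** (See [15]) A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. The same is true for $a$-ism mappings, since $A$ is $a$-ism exactly when $I-2aA$ is nonexpansive.

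The next two lemmas are forms of standard estimates; compare [6, 7].

**Lemma 2.** Let $S=I-bV$ be an exact step. For all $x,y\in H$:

(a) $\|Sx-Sy\|^2\le\|x-y\|^2-\mu\varrho(x,y)^2$.

(b) $\|Vx\|^2\le\|Vy\|^2+\frac2b\langle Vx-Vy,x-Sy\rangle-\frac{1-b}b\varrho(x,y)^2$.

(c) $\|Vx\|^2\le\|Vy\|^2-\frac\mu2\varrho(x,y)^2+\frac2\mu\|x-Sy\|^2$.

(d) $\|VSy\|^2\le\|Vy\|^2-\mu\|VSy-Vy\|^2$.

*Proof.* Write $\Delta=Vx-Vy$ and $\varrho=\varrho(x,y)$. Expanding gives
$$\|Sx-Sy\|^2=\|x-y\|^2-b\varrho^2+b^2\|\Delta\|^2.$$
Since $x-y=x-Sy-bVy$, we also have
$$\|Vx\|^2-\|Vy\|^2=2\langle\Delta,Vy\rangle+\|\Delta\|^2=\frac2b\langle\Delta,x-Sy\rangle-\frac{\varrho^2}b+\|\Delta\|^2.$$
With $\|\Delta\|\le\varrho$, these identities prove (a) and (b). Part (c) follows from (b) and
$$\frac2b\varrho\|x-Sy\|\le\frac{1-b}{2b}\varrho^2+\frac2{b(1-b)}\|x-Sy\|^2.$$
Part (d) follows from (b) with $x=Sy$. □

**Lemma 3.** (a) If $R<\infty$ in Algorithm 1.1, then $\sum_n\|Wx_n\|^2\le R^2/\mu$ for every residual map $W$.

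(b) If $u$ is obtained from $x$ by $\ell-1$ exact steps, where $\ell\ge1$, then $\|Vu\|^2\le\operatorname{dist}(x,\operatorname{Fix}T)^2/(\mu\ell)$.

*Proof.* Let $y=P_{\operatorname{Fix}T}x_1$ and $R_n=\|x_n-y\|+\sum_{i\ge n}\varepsilon_i$. Then
$$R_{n+1}\le\|x_n-\beta_nVx_n-y\|+\sum_{i\ge n}\varepsilon_i.$$
Squaring and applying Lemma 2(a) gives $R_{n+1}^2\le R_n^2-\mu\varrho(x_n,y)^2$. Since $R_1=R$, part (a) follows. For (b), apply (a) with $W=V$ and no errors, and note that the residual norms are nonincreasing by Lemma 2(d). □

We identify $\mathbb C$ with $\mathbb R^2$. For $M\ge1$, let $T_M$ be multiplication by a complex number $\zeta$ with $|\zeta|=1$ and $|1-\zeta|^2=1/M$.

**Lemma 4.** A composition of at most $2M$ exact steps for $T_M$ is multiplication by a number of squared modulus at least $\frac12$.

*Proof.* Each factor has squared modulus $1-b(1-b)/M\ge1-1/(4M)$. Apply Bernoulli's inequality. □

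We now come to the principal tool. A Lipschitz estimate would produce a term proportional to $\varepsilon\|Vu_{-1}\|$ in (4). The absence of that term is what allows the estimate to be summed.

**Lemma 5.** Let $b_i\in[c,d]$, and suppose that
$$u_{i+1}=u_i-b_iVu_i\quad(i\ge-1),\qquad u'_{i+1}=u'_i-b_iVu'_i\quad(i\ge0),$$
with $\|u_0'-u_0\|\le\varepsilon$. Then for every $\ell\ge1$,
$$\|Vu'_{\ell-1}\|^2\le\|Vu_{-1}\|^2+\frac{33}{\mu^3}\,\frac{\varepsilon^2}{\ell}.\tag{4}$$

*Proof.* Put
$$Y_i=\|Vu'_{\ell-1}\|^2-\|Vu_{i-1}\|^2\quad(0\le i\le\ell),\qquad D_i=\|u_i'-u_i\|^2-\|u'_{i+1}-u_{i+1}\|^2.$$
We must bound $Y_0$. By Lemma 2(d), we may assume that $\varepsilon>0$ and $Y_0>0$. Lemma 2(a) gives $D_i\ge0$, $\sum_iD_i\le\varepsilon^2$ and $\|u_i'-u_i\|\le\varepsilon$. Lemma 2(d) gives
$$Y_{i+1}-Y_i\ge\mu\|Vu_i-Vu_{i-1}\|^2\ge0.$$

Let $0\le i<\ell$. By Lemma 2(d), $Y_i\le\|Vu_i'\|^2-\|Vu_{i-1}\|^2$. Apply Lemma 2 with $x=u_i'$, $y=u_{i-1}$ and $Sy=u_i$. Part (c) yields
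$$Y_i\le2\varepsilon^2/\mu.\tag{5}$$
Part (b), followed by part (a) for the pair $u_i',u_i$, yields
$$Y_i\le\frac{\varrho(u_i',u_i)^2+2\langle Vu_i-Vu_{i-1},u_i'-u_i\rangle}{b_{i-1}}\le\frac{D_i}{\mu^2}+\frac{2\varepsilon}{\mu^{3/2}}\sqrt{Y_{i+1}-Y_i}.\tag{6}$$

At most $2\varepsilon^2/(\mu^2Y_0)$ indices satisfy $D_i/\mu^2\ge Y_0/2$. For each of the remaining indices $i<\ell$, inequality (6) and $Y_i\ge Y_0$ imply
$$Y_{i+1}\ge Y_i+\theta Y_i^2,\qquad\theta=\frac{\mu^3}{16\varepsilon^2}.$$
By (5), $\theta Y_i\le1$. Therefore
$$\frac1{Y_i}-\frac1{Y_{i+1}}\ge\frac\theta{1+\theta Y_i}\ge\frac\theta2.$$
The sequence $1/Y_i$ is positive and nonincreasing, so there are at most $2/(\theta Y_0)$ such indices. Adding the two counts gives
$$\ell\le\frac{(2\mu+32)\varepsilon^2}{\mu^3Y_0},$$
which proves (4). □

## 3 | MAIN RESULTS

In this section, $K=6400\mu^{-4}$.

**Theorem 1.** Let $\{x_n\}$ be generated by Algorithm 1.1, with arbitrary errors. Let $W$ be a residual map of $T$, and put $a_n=\|Wx_{n+1}-Wx_n\|$. Then for every $\tau>0$,
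$$\sum_{n\ge1}\min\{\tau^2,a_n^2\}\le K\sum_{n\ge0}\min\{\tau\varepsilon_n,\varepsilon_n^2\}.\tag{7}$$
In particular:

(i) $\#\{n:a_n\ge\tau\}\le KR/\tau$ for every $\tau>0$.

(ii) $\displaystyle\sum_{n\ge1}a_n^p\le\frac K{p-1}\sum_{n\ge0}\varepsilon_n^p$ for $1<p\le2$.

*Proof.* Fix $\tau$. Put $\phi(t)=\min\{\tau t,t^2\}$ and $\Theta=\sum_{n\ge0}\phi(\varepsilon_n)$, which we may assume finite. For $t\ge0$,
$$t\le\tau+\phi(t)/\tau,\qquad\lfloor t/\tau\rfloor\le\phi(t)/\tau^2.\tag{8}$$
The argument has three steps.

**Step 1.** *We partition the indices so that each block is long enough to absorb the errors of the preceding block.*

Start with $n_0=1$ and $k_0=\lfloor\varepsilon_0/\tau\rfloor$. Define recursively
$$I_j=\{n_j,\dots,n_j+k_j\},\qquad n_{j+1}=n_j+k_j+1,\qquad E_j=\sum_{n\in I_j}\varepsilon_n,\qquad k_{j+1}=\Big\lfloor\frac{E_j}{4\tau}\Big\rfloor.$$
Let $\Theta_j=\sum_{n\in I_j}\phi(\varepsilon_n)$. If $k_j\ge1$, the first inequality in (8) gives $E_j\le2k_j\tau+\Theta_j/\tau$. If $k_j=0$, the second gives $k_{j+1}\le\Theta_j/\tau^2$. In both cases,
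$$k_{j+1}\le\frac{k_j}2+\frac{\Theta_j}{\tau^2}.$$
Also $k_0\le\phi(\varepsilon_0)/\tau^2$. Taking partial sums, we obtain $\sum_jk_j\le2\Theta/\tau^2$.

Call $j$ *quiet* if $k_j=k_{j+1}=0$, and *busy* otherwise. For busy $j$ we have $1\le k_j+k_{j+1}$. Hence
$$\sum_{j\text{ busy}}(k_j+1)\le\frac{6\Theta}{\tau^2},\qquad\sum_{j\text{ busy}}(k_{j+1}+1)\le\frac{6\Theta}{\tau^2}.\tag{9}$$

**Step 2.** *We prove (7).*

Let $\hat x_j$ be obtained from $x_{n_j}$ by $k_j$ exact steps, with parameters $\beta_{n_j},\dots,\beta_{n_j+k_j-1}$. Put $s_j=\|V\hat x_j\|^2$. By Lemma 3(b),
$$s_0\le\frac{\varepsilon_0^2}{\mu(k_0+1)}\le\frac{\phi(\varepsilon_0)}\mu.$$

Exact steps are nonexpansive. Thus one further exact step from $\hat x_j$, with parameter $\beta_{n_j+k_j}$, ends within distance $E_j$ of $x_{n_{j+1}}$. Apply Lemma 5 with $u_{-1}=\hat x_j$, $u_0'=x_{n_{j+1}}$ and $\ell=k_{j+1}+1$. Since $E_j<4\tau(k_{j+1}+1)$,
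$$s_{j+1}\le s_j+528\mu^{-3}\tau^2(k_{j+1}+1).\tag{10}$$

If $j$ is quiet, then $\hat x_j=x_{n_j}$ and $\hat x_{j+1}=x_{n_j+1}$. Moreover, $\varepsilon_{n_j}<4\tau$, so $\varepsilon_{n_j}^2\le4\phi(\varepsilon_{n_j})$. Lemma 2(c) gives
$$s_{j+1}\le s_j-\frac\mu2a_{n_j}^2+\frac8\mu\phi(\varepsilon_{n_j}).\tag{11}$$

Sum (10) over busy $j$ and (11) over quiet $j$. Using $s_j\ge0$ and (9), we get
$$\frac\mu2\sum_{j\text{ quiet}}a_{n_j}^2\le\Big(\frac8\mu+\frac{3168}{\mu^3}\Big)\Theta.$$
By (9), the busy blocks contain at most $6\Theta/\tau^2$ indices. Consequently,
$$\sum_n\min\{\tau^2,a_n^2\}\le\Big(6+\frac{16}{\mu^2}+\frac{6336}{\mu^4}\Big)\Theta\le K\Theta.$$

**Step 3.** *We deduce (i) and (ii).*

The left side of (7) is at least $\tau^2\#\{n:a_n\ge\tau\}$, and the right side is at most $K\tau R$. This proves (i).

For $p=2$, let $\tau\to\infty$ in (7). For $1<p<2$, integrate (7) against $\tau^{p-3}\,d\tau$ and use
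$$\int_0^\infty\min\{\tau^2,t^2\}\,\tau^{p-3}d\tau=\frac{2t^p}{p(2-p)},\qquad\int_0^\infty\min\{\tau t,t^2\}\,\tau^{p-3}d\tau=\frac{t^p}{(p-1)(2-p)}.$$
This gives (ii) with the constant $Kp/(2(p-1))\le K/(p-1)$. □

We next pass from consecutive increments to arbitrary ones.

**Theorem 2.** In the setting of Theorem 1, assume that $R<\infty$, and put $w_n=Wx_n$. Then
$$\sum_{n=1}^N\|w_{n+1}-w_n\|\le KR(1+\log N)\qquad(N\ge1).\tag{12}$$
Furthermore, for every $p>1$ there is a constant $K_p$, depending only on $p$ and $\mu$, such that
$$\operatorname{Var}_p(w)\le K_pR.$$

*Proof.* We may assume that $R>0$. By Theorem 1(i), the $m$th largest of the numbers $a_n$ is at most $KR/m$. Thus every nonempty finite set $\Lambda$ of indices satisfies
$$\sum_{n\in\Lambda}a_n\le KR(1+\log\#\Lambda).\tag{13}$$
This includes (12).

Fix $n_1<n_2<\cdots$, and let $J(t)$ count the indices $i$ with $\|w_{n_{i+1}}-w_{n_i}\|>t$. By Lemma 3(a), $J(t)=0$ for $t\ge t_0:=2R/\sqrt\mu$.

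Let $0<t<t_0$, and let $g$ be the identity minus the projection onto the closed ball of radius $t/4$ about $0$. Then $g$ is nonexpansive, vanishes on that ball, and satisfies $\|g(w)-w\|\le t/4$. By Lemma 3(a), the set
$$\Lambda=\{n:\max(\|w_n\|,\|w_{n+1}\|)>t/4\}$$
has at most $8t_0^2/t^2$ elements. Hence (13) gives
$$\frac t2J(t)\le\sum_n\|g(w_{n+1})-g(w_n)\|\le\sum_{n\in\Lambda}a_n\le KR\Big(1+\log\frac{8t_0^2}{t^2}\Big).$$
It follows that
$$\sum_i\|w_{n_{i+1}}-w_{n_i}\|^p=\int_0^{t_0}pt^{p-1}J(t)\,dt\le2pKR\,t_0^{p-1}\Big(\frac{1+\log8}{p-1}+\frac2{(p-1)^2}\Big).$$
The right side is $R^p$ times a constant that depends only on $p$ and $\mu$. □

## 4 | APPLICATION

### 4.1 | The system of general equilibrium problems

Let $\varphi$, $D$ and $\xi$ be as in the introduction. We first consider two iterations with summable defects and no extragradient correction.

**Theorem 3.** Suppose that one of the following holds.

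(a) $\operatorname{Fix}\varphi\ne\emptyset$, the coefficients satisfy (3), and $x_{n+1}=\alpha_nx_n+\beta_n\varphi(x_n)$.

(b) $\xi\ne\emptyset$, $0<\gamma\le\bar\eta$, $\alpha\in(0,1)$, the numbers $\delta_n\in[0,1]$ are summable, and
$$x_{n+1}=(1-\delta_n)\big(\alpha P_C(x_n-\gamma Dx_n)+(1-\alpha)\varphi(x_n)\big).$$

Then $\{x_n-\varphi(x_n)\}$ has finite $p$-variation for every $p>1$, and the sum of the norms of its first $N$ increments is $O(\log N)$.

*Proof.* Take $x^*\in\operatorname{Fix}\varphi$ in case (a), and $x^*\in\xi$ in case (b). In both cases,
$$\|x_{n+1}-x^*\|\le(1-\delta_n)\|x_n-x^*\|+\delta_n\|x^*\|,$$
so $\{x_n\}$ is bounded. In case (a), apply Theorem 2 with $T=\varphi$, $W=I-\varphi$ and $e_n=-\delta_nx_n$.

In case (b), $D$ is $\bar\eta$-ism, so $I-\gamma D$ is firmly nonexpansive. A composition of two firmly nonexpansive mappings has the form $\frac13I+\frac23T'$ with $T'$ nonexpansive [6]. Hence
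$$S:=\alpha P_C(I-\gamma D)+(1-\alpha)\varphi=(1-b)I+bT,\qquad b=1-\alpha/3,$$
where $T$ is nonexpansive and fixes $x^*$. The iteration is Algorithm 1.1 with parameter $b$ and summable errors $e_n=-\delta_nSx_n$. We have
$$b(I-T)=\alpha\big(I-P_C(I-\gamma D)\big)+(1-\alpha)(I-\varphi).$$
The first summand is monotone, and $I-\varphi$ is $\frac12$-ism. Therefore $W=\sqrt{1-\alpha}\,(I-\varphi)$ is a residual map of $T$, and Theorem 2 applies. □

For algorithm (2) itself, the answer is different, even without defects. Gorbunov et al. [16] observed that the extragradient operator need not be inverse strongly monotone. We construct a persistent oscillation by prescribing operator values and then extending them, as is done in performance estimation [17].

**Theorem 4.** Let $0<\gamma<\bar\eta$, let $\{x_n\}$ be generated by (2), and put $w_n=x_n-\varphi(x_n)$.

(i) If $\xi\neq\emptyset$ and (3) holds, then $\operatorname{Var}_2(w)<\infty$.

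(ii) For every $\alpha\in(0,1)$ there are admissible data with $C=H=\ell^2$, $0\in\xi$, $\alpha_n\equiv\alpha$ and $\beta_n\equiv1-\alpha$, and a starting point, such that
$$\sum_n\|w_{n+1}-w_n\|^p=\infty\qquad\text{for every }0<p<2.$$

*Proof.* (i) Put $z_n=P_{Q_n}(x_n-\gamma Dy_n)$ and fix $x^*\in\xi$. By [1, (21) and (22)], the iterates are bounded and
$$\begin{aligned}&\alpha_n(\alpha_n+\beta_n)\Big(1-\frac\gamma{\bar\eta}\Big)\big(\|x_n-y_n\|^2+\|y_n-z_n\|^2\big)+\alpha_n\beta_n\|z_n-\varphi(x_n)\|^2\\&\qquad\le\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2+2\delta_n\|x^*\|\|x_{n+1}-x^*\|.\end{aligned}$$
Since $\liminf\alpha_n\ge1-d$, summation gives $\sum\|w_n\|^2<\infty$. Finally, $\operatorname{Var}_2(w)^2\le4\sum\|w_n\|^2$.

(ii) Put $\beta=1-\alpha$ and $\kappa=\gamma/\bar\eta$. Take $C=H$, $F=Q=0$, $B=0$, $\lambda_1=\lambda_2=1$ and $\overline A=\overline B=G/\gamma$. These data are admissible if $A$ is $1$-ism and $G$ is $(1/\kappa)$-ism. Then $\varphi=I-A$ and $Q_n=H$, and (2) becomes
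$$x_{n+1}=x_n-\alpha G(x_n-Gx_n)-\beta Ax_n.\tag{14}$$

**Step 1.** *For a given $N\ge1$, we construct $A$ and $G$ on $\mathbb C\times\mathbb R\times\mathbb R$.*

Set
$$g_1=\frac{\kappa(1+i)}2,\qquad g_2=\frac{1-e^{i\omega}-\beta\omega^2}{\alpha(1-g_1)}.$$
Then $\operatorname{Re}g_1=|g_1|^2/\kappa$ and $|1-g_1|\le1$. As $\omega\downarrow0$, the quotient $g_2/\omega$ tends to $-i/(\alpha(1-g_1))$, whose real part is positive. We may therefore fix $\omega\in(0,1)$, independently of $N$, with $\operatorname{Re}g_2\ge|g_2|^2/\kappa$. In particular, $|g_1|,|g_2|\le\kappa$.

Put
$$M=\frac{292}{\kappa\beta^2},\qquad\varepsilon=\frac1{M\sqrt N},\qquad\chi=M\varepsilon^2=\frac1{MN}\le\varepsilon,$$
and consider the sets
$$X=\{(\zeta,0,h):|\zeta|=\varepsilon,\ \tfrac12\le h\le1\},\qquad X'=\{(\zeta,-6\varepsilon,h):|\zeta|\le\varepsilon,\ \tfrac14\le h\le1\}.$$
Define $G0=A0=0$ and
$$\begin{aligned}G(\zeta,0,h)&=(g_1\zeta,\ 6\varepsilon,\ \chi)&&\text{on }X,\\ G(\zeta,-6\varepsilon,h)&=(g_2\zeta,\ (6-3\kappa)\varepsilon,\ \chi)&&\text{on }X',\\ A(\zeta,0,h)&=\big(\omega^2\zeta,\ -\tfrac\alpha\beta(6-3\kappa)\varepsilon,\ \chi\big)&&\text{on }X.\end{aligned}$$

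We check that $\langle Gx-Gy,x-y\rangle-\|Gx-Gy\|^2/\kappa\ge0$.

- If both points lie in $X$, or both lie in $X'$, this follows from the inequalities for $g_1$ and $g_2$.
- If $x\in X$ and $y\in X'$, the three coordinates contribute at least $-8\kappa\varepsilon^2$, exactly $9\kappa\varepsilon^2$, and $0$.
- If $x\in X\cup X'$ and $y=0$, they contribute at least $0$, $-72\varepsilon^2/\kappa$, and $\chi/4-\varepsilon^2/\kappa$. The sum is nonnegative because $M\ge292/\kappa$.

The mapping $A$ is $1$-ism on $X$ because $\omega^2\le1$. For $x\in X$ we also have
$$\langle Ax,x\rangle-\|Ax\|^2\ge\chi/2-37\varepsilon^2/\beta^2\ge0.$$
Lemma 1 now extends $G$ and $A$ to the whole space.

**Step 2.** *We compute the orbit.*

If $x=(\zeta,0,h)\in X$, then $x-Gx=((1-g_1)\zeta,-6\varepsilon,h-\chi)\in X'$. Thus (14) maps $x$ to $(e^{i\omega}\zeta,0,h-\chi)$. Starting from $x_1=(\varepsilon,0,1)$, the points $x_1,\dots,x_{N+1}$ remain in $X$. Hence
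$$\|Ax_{n+1}-Ax_n\|=\frac{c_0}{\sqrt N}\quad(1\le n\le N),\qquad c_0=\frac{\omega^2|e^{i\omega}-1|}M.$$

**Step 3.** *We take a direct sum.*

For $j\ge1$, use this construction with $N=2^j$. Rescale its starting point by $1/j$, and replace each of its operators $Z$ by $x\mapsto Z(jx)/j$. The rescaled operators vanish at $0$ and keep their ism constants. Their direct sums therefore define admissible operators on $\ell^2$, with $0\in\xi$. The rescaled starting points form an element of $\ell^2$.

The $j$th component gives
$$\|w_{n+1}-w_n\|\ge c_02^{-j/2}/j\qquad(2^{j-1}\le n<2^j).$$
Since $\sum_j2^{j(1-p/2)}j^{-p}=\infty$ for $p<2$, the proof is complete. □

### 4.2 | The last residual for prescribed error sizes

Lemma 5 also determines the worst-case residual at a given time. For $N\ge2$, put $J=\lfloor\log_2N\rfloor$ and
$$\mathcal E_k=\sum_{\substack{n\ge1\\2^k\le N-n<2^{k+1}}}\varepsilon_n,\qquad\mathcal B_N=\frac{\varepsilon_0^2}N+\sum_{k=0}^J\frac{\mathcal E_k^2}{2^k}.$$

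**Theorem 5.** Every sequence generated by Algorithm 1.1 satisfies $\|v_N\|^2\le66\mu^{-3}\mathcal B_N$.

Conversely, prescribe $N\ge2$, the parameters $\beta_n$ and the numbers $\varepsilon_n\ge0$ $(n\ge0)$. Then there is a finite-dimensional instance with these data and a linear $T$ for which $\|v_N\|^2\ge\mathcal B_N/2$.

*Proof.* For $0\le k\le J$, let $t_k=N+1-2^k$. Put $\ell_0=1$ and $\ell_k=t_{k-1}-t_k=2^{k-1}$ for $k\ge1$. Let $s_k$ be the squared residual after $\ell_k-1$ exact steps from $x_{t_k}$, with parameters $\beta_{t_k},\beta_{t_k+1},\dots$. Then $s_0=\|v_N\|^2$.

As in Step 2 of Theorem 1, Lemmas 5 and 3(b) give
$$s_k\le s_{k+1}+\frac{33\mathcal E_k^2}{\mu^3\ell_k}\quad(k<J),\qquad s_J\le\frac{(\varepsilon_0+\mathcal E_J)^2}{\mu\ell_J}.$$
Summing, with $\ell_k\ge2^{k-1}$ and $2^J>N/2$, proves the upper bound.

For the converse, take $T=T_N\oplus\bigoplus_{k=0}^JT_{2^k}$, whose only fixed point is $0$. Place $x_1$, of norm $\varepsilon_0$, in the first plane. Place the errors counted in $\mathcal E_k$ in the plane of $T_{2^k}$, with phases chosen so that their contributions to $x_N$ are nonnegative real numbers. By Lemma 4, these planes contribute at least $\varepsilon_0^2/(2N)$ and $2^{-k}\mathcal E_k^2/2$, respectively, to $\|v_N\|^2$. □

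**Remark 1.** The error term in the Banach space bound of [9] corresponds to the $\ell^1$ norm of $(2^{-k/2}\mathcal E_k)_k$. For Algorithm 1.1, Theorem 5 replaces it by the $\ell^2$ norm and shows that this is optimal up to constants.

## 5 | EXAMPLES

The two examples below show that the range of exponents in Theorem 1(ii) cannot be enlarged.

**Example 1** (the endpoint $p=1$). Let $T=\bigoplus_{k\ge0}T_{2^k}$ on $\ell^2$. Take no errors, and let $x_1=(r_k)_{k\ge0}\in\ell^2$ with $r_k\ge0$. In the $k$th plane, the residual increment has modulus $\beta_n2^{-k}$ times that of the iterate. Lemma 4 therefore gives
$$\|v_{n+1}-v_n\|\ge\frac c{\sqrt2}\,2^{-k}r_k\qquad(1\le n\le2^{k+1}).$$
Taking a single nonzero $r_k$ shows that the order $1/\tau$ in Theorem 1(i) is optimal. Summing over $2^k\le n<2^{k+1}$ gives
$$\sum_{n<2^J}\|v_{n+1}-v_n\|\ge\frac c{\sqrt2}\sum_{k<J}r_k.$$
For $r_k=1/(k+1)$ we obtain $\operatorname{Var}_1(v)=\infty$, although $R<\infty$. For $r_k=J^{-1/2}$ when $k<J$, and $r_k=0$ otherwise, we have $R=1$ and the lower bound $c\sqrt{J/2}$.

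**Example 2** (exponents $p>2$). In this example, small errors build up speed, and the orbit then meets a barrier. Let $\beta_n\equiv\beta\in(0,1)$. Let $H$ be the complex $L^2$ space of the standard Gaussian measure on $\mathbb R$, regarded as a real Hilbert space. Write $f_t(\theta)=e^{it\theta}$. For an integer $m\ge4$, put
$$h=\frac1m,\qquad L=m^2,\qquad b=\frac\beta2,\qquad t_n=nbh,\qquad g=i\theta f_{t_L}.$$
Then $\|g\|=1$, $\|\theta^2\|=\sqrt3$, and
$$\langle f_t,g\rangle=(t-t_L)e^{-(t-t_L)^2/2}.\tag{15}$$

Define
$$Tx=\tfrac12e^{ih\theta}x+\tfrac12\big(x-2\max\{\langle x,g\rangle,0\}\,g\big).$$
This is the average of an isometry and the reflection $2P_\Pi-I$, where $\Pi=\{x:\langle x,g\rangle\le0\}$. Hence $T$ is nonexpansive, and $T0=0$.

Prescribe
$$x_{n+1}=\min\{n/L,1\}\,f_{t_n}\qquad(0\le n\le L+1).$$
This determines $e_1,\dots,e_{L+1}$, and we set all later errors equal to zero. Since $x_1=0$, we have $\varepsilon_0=0$.

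By (15), the points $x_1,\dots,x_{L+1}$ lie in $\Pi$. On $\Pi$, the exact step is multiplication by $1-b+be^{ih\theta}$. The error bound for linear interpolation gives
$$|1-b+be^{ih\theta}-e^{ibh\theta}|\le h^2\theta^2/8.$$
Thus $\varepsilon_n\le1/L+\sqrt3h^2/8\le2/L$, and so
$$\Big(\sum_{n\ge0}\varepsilon_n^p\Big)^{1/p}\le4m^{2/p-2}.$$

On the other hand, (15) yields
$$v_{L+2}-v_{L+1}=\tfrac12(1-e^{ih\theta})(e^{ibh\theta}-1)f_{t_L}+bh\,e^{-b^2h^2/2}g.$$
The norm of this vector is at least $bh/2-\sqrt3\,bh^2/2\ge\beta/(8m)$. Therefore
$$\frac{\big(\sum_n\|v_{n+1}-v_n\|^p\big)^{1/p}}{\big(\sum_n\varepsilon_n^p\big)^{1/p}}\ge\frac\beta{32}\,m^{1-2/p},$$
which is unbounded in $m$ for every $p>2$.

**Remark 2.** Nonlinearity is essential in Example 2. Suppose that $T$ is linear, $\beta_n$ is constant and $x_1=0$. The map from errors to residual increments is then a causal convolution whose coefficients are real polynomials in $T$. On a finite time interval, its adjoint becomes the corresponding map for $T^*$ after time reversal. By duality, Theorem 1(ii) gives a uniform $\ell^p$ bound in this case for every $1<p<\infty$.

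### Conclusion

1. For Algorithm 1.1 and $1\le p<\infty$, a uniform $\ell^p$ estimate of the residual increments holds exactly when $1<p\le2$. At $p=1$ a weak type estimate holds.
2. Under summable errors, its residuals have finite $p$-variation for every $p>1$, but in general not for $p=1$. For algorithm (2), under the assumptions of Theorem 4(i), the smallest exponent valid for all instances is $2$.
3. With $R\le1$, the worst-case sum of the norms of the first $N$ residual increments of Algorithm 1.1 lies between constant multiples of $\sqrt{\log N}$ and $\log N$. We have not determined the exact power of the logarithm.
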